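# THE COMBINATION OF CAUSAL POLY-TREES THAT FIT THE SAME DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A degenerate distribution can be represented by several poly-trees with different skeletons. It may then be forced to satisfy independencies that none of them displays. This paper gives a polynomial-time algorithm that decides which conditional independencies are forced by any number of poly-trees. The semi-graphoid axioms turn out to be complete for this problem, as are the graphoid axioms for strictly positive distributions. It follows that every possible tie among poly-trees already occurs for a binary linear code. If each poly-tree fits a distribution on $N$ variables to within $\varepsilon$ in divergence, every forced independence of two variables holds to within $3N^2\varepsilon$, and the order $N^2$ is optimal. If each network may contain a single loop, the problem is undecidable.

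## 1. INTRODUCTION

Rebane and Pearl [1] showed how to recover a poly-tree from a non-degenerate distribution. In their discussion of degeneracy they noted that a distribution may have a whole set of poly-tree representations, whose skeletons tie for maximum weight. This raises two questions. What does such a tie reveal about the distribution? And which sets of poly-trees can occur as the set of all its representations?

Both questions call for a version of $d$-separation that reads several graphs at once. For general networks none exists: Li [2] proved that the independencies implied by two directed acyclic graphs (DAGs) are undecidable.

This paper develops such a criterion for poly-trees, with no restriction on their number, their in-degrees, or the compatibility of their arrows. We prove it sound and complete, and determine how errors of fit propagate through it. We then adapt it to positive distributions, and strengthen Li's theorem to show that it cannot be extended to networks with one loop each.

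## 2. THE $d$-SEPARATION CRITERION

### 2.1 The Problem Statement

Let $V$ be a set of $N$ variables. Each takes finitely many values, but the number of values is not prescribed. For a DAG $G$ and a distribution $P$, put $P_G=\prod_v P(v\mid \mathrm{pa}(v))$. We say that $G$ *represents* $P$ if $P=P_G$, that is, if the divergence

$$D(P\|P_G)=\sum_v H(v\mid \mathrm{pa}(v))-H(V) \tag{1}$$

vanishes. Information is measured in bits. A *poly-tree* is a DAG whose skeleton is a forest.

For disjoint sets $A,B,C$, the *statement* $(A,B\mid C)$ asserts that $A$ and $B$ are independent given $C$. It is trivial if $A$ or $B$ is empty. The classical problem is to find the statements that hold in every distribution represented by $G$.

### 2.2 Summary of the Criterion

A *collider* on a path is a node at which two arrows of the path converge. A path is *unblocked* by $C$ if its non-colliders lie outside $C$ and each collider is in $C$ or has a descendant there. The statement $(A,B\mid C)$ is a *$d$-separation* if no path from $A$ to $B$ is unblocked by $C$. The $d$-separations are exactly the statements that $G$ implies [3].

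The *family* of a node consists of the node and its parents. The *moral graph* joins every two members of a family. Every separation in the moral graph is a $d$-separation, because deleting the colliders from an unblocked path leaves a path of the moral graph that avoids $C$.

Independence obeys the *semi-graphoid axioms*. These are symmetry and

$$(A,BD\mid C)\iff (A,B\mid C)\ \text{ and }\ (A,D\mid BC), \tag{2}$$

where juxtaposition denotes union.

### 2.3 The Virtues and Limits of the Criterion

The criterion is fast, and it is also stable. Kenig [4, Theorem 4.3] showed that for every $P$ and every $d$-separation of $G$,

$$I(A;B\mid C)\le D(P\|P_G). \tag{3}$$

To combine several networks, one can pool their $d$-separations and apply the semi-graphoid axioms; see del Sagrado and Moral [5] and the discussion in [2]. By Li's theorem this procedure is incomplete in general.

The axioms are known to be complete for two other kinds of premises. One consists of *marginal* statements, with $C=\emptyset$ (Geiger, Paz and Pearl [6]). The other consists of *saturated* statements, with $ABC=V$ (Malvestuto [7], Geiger and Pearl [8]). Arbitrary conclusions and approximate premises of each kind are treated in [4] and [9]. The saturated theory covers any number of trees without colliders. A poly-tree, however, makes assertions of both kinds, and neither theory covers the mixture.

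Two devices below come from this literature. Our "pieces" are an instance of the dependency basis computed by Beeri [10], and parity distributions serve as counterexamples in [6]. The new work lies in controlling how the two kinds of statements interact.

## 3. THE COMBINATION OF POLY-TREES

### 3.1 The Problem Statement

We are given poly-trees $T_1,\dots,T_k$ on $V$, with moral graphs $M_1,\dots,M_k$. A statement is *forced* if it holds in every distribution represented by all of them. By (2), the statement $(A,B\mid C)$ is equivalent to $|A||B|$ statements of the form $(x,y\mid Z)$, with $x$ and $y$ single variables. It suffices to decide these.

Consider the example

$$T_1:\quad x\to v\leftarrow y,\ \ v\to z \qquad\qquad T_2:\quad z\leftarrow x\to v\to y .$$

Both represent the distribution in which $x,y$ are independent fair bits, $v=(x,y)$ and $z=x$. Neither displays $(x,y\mid z)$. Yet this statement is forced, since $T_1$ gives $(y,x\mid\emptyset)$ and $T_2$ gives $(y,z\mid x)$. The descendant $z$ fails to open the collider $v$, because another poly-tree places $z$ behind one of the parents. The following definitions make "behind" precise.

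- A nonempty set is **linked** if it induces a connected subgraph of every $M_i$. The union of two intersecting linked sets is linked. Hence every set is partitioned into its maximal linked subsets, called its **pieces**.
- The **classes** of a variable $v$ are $\{v\}$ and the pieces of $V\setminus\{v\}$.
- If $p$ is a parent of $v$ in some $T_i$, the **territory** of $p$ relative to $v$ is the union of the classes of $p$ that do not contain $v$. It contains $p$.

In the example, the parents of $v$ in $T_1$ have territories $\{x,z\}$ and $\{y\}$.

### 3.2 Summary of the Joint Separation Algorithm

The algorithm simplifies the query $(x,y\mid Z)$ by means of auxiliary statements called *splits*. Steps 1–3 shrink $V$, and steps 4–6 shrink $Z$. Moral graphs, classes and territories always refer to the current poly-trees.

1. If $V$ is not linked, let $A$ be the piece of $V$ containing $x$, and go to step 3.

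2. Look for two parents $p,q$ of a node $v$, in one $T_i$, whose territories overlap. If there are none, go to step 4. Otherwise choose a class $K$ of $p$ and a class $L$ of $q$ that intersect and avoid $v$. If $p\in L$, exchange the names of $(p,K)$ and $(q,L)$. Let $A=K$ if $x\in K$, and otherwise let $A$ be the piece of $V\setminus K$ containing $x$.

3. The split is $(A,V\setminus A\mid\emptyset)$. If $y\notin A$, answer **forced**. Otherwise replace $V$ by $A$, each $T_i$ by its induced subgraph on $A$, and $Z$ by $Z\cap A$. Return to step 1.

4. Put $S=\{x,y\}\cup Z$. Look for $z\in Z$ such that $S\setminus\{z\}$ meets more than one class of $z$. If one is found, let $A$ be its class containing $x$ and let $B=V\setminus(A\cup\{z\})$. The split is $(A,B\mid z)$; go to step 6.

5. Look for a node, in some $T_i$, whose parents' territories cover $S$ although no single one does. If there is none, answer **not forced**. Otherwise let $A$ be the territory containing $x$ and $B$ the union of the others. The split is $(A,B\mid\emptyset)$.

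6. If $y\in B$, answer **forced**. Otherwise replace $Z$ by $Z\setminus B$ and return to step 4.

Each split that does not end the run removes a variable from $V$ or from $Z$. No variable is removed twice, and $x,y$ are never removed. There are therefore fewer than $N$ splits.

The pieces of a set are found by repeatedly dividing it into connected components of the $M_i$. Working with the families, this takes $O(kN^2)$ time. All classes are found in $O(kN^3)$ time, and the algorithm runs in $O(kN^4)$ time.

### 3.3 Theoretical Basis for the Joint Separation Algorithm

We begin with an observation about a single poly-tree. An edge of $M_i$ that joins two components of $T_i-u$ must join two parents of $u$. Consequently:

(∗) *An interior non-collider on a path of $T_i$ separates the ends of that path in $M_i$.*

**Lemma 1.**
(a) Let $u\ne v$, and let $K$ be a class of $u$ that avoids $v$. Then either $K$ lies in the class of $v$ containing $u$, or $K$ is a piece of both $V\setminus\{u\}$ and $V\setminus\{v\}$.
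(b) If $W$ is linked, every $d$-separation of the induced poly-tree $T_i[W]$ is a $d$-separation of $T_i$.

**Proof:** (a) The set $K$ is linked and avoids $v$, so it lies in a piece $K'$ of $V\setminus\{v\}$. If $u\notin K'$, then $K$ is a piece of $V\setminus\{u\}$ contained in the linked subset $K'$ of $V\setminus\{u\}$. Hence $K=K'$.

(b) By (∗), $W$ contains every non-collider on a path between two of its members. Take a path of $T_i$ from $a\in W$ to $b\in W$ that is unblocked by $C\subseteq W$. A collider $u\notin C$ on it has a descendant $c\in C$. All nodes of the directed path from $u$ to $c$ are non-colliders on the path from $a$ to $c$, so they lie in $W$. Thus the original path lies in $T_i[W]$ and is unblocked there. ∎

To treat exact and approximate independence together, call a nonnegative function $J$ on statements a *cost* if it is symmetric, vanishes on trivial statements, and satisfies

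$$\max\{J(A,B\mid C),\,J(A,D\mid BC)\}\le J(A,BD\mid C)\le J(A,B\mid C)+J(A,D\mid BC). \tag{4}$$

Conditional mutual information is a cost. So is the function that is $0$ on a set of statements closed under the semi-graphoid axioms and $1$ elsewhere. By the first inequality, a cost cannot increase when variables are dropped from either side or moved into the conditioning set. We use this freely.

**Lemma 2.** Let $J$ be a cost that is at most $\varepsilon$ on every $d$-separation of every $T_i$. Then every split has cost at most $3N\varepsilon$.

**Proof:** The set $A$ in step 3 is linked, so by Lemma 1(b) the hypothesis survives every restriction. We may thus work with the current poly-trees.

Let $K$ be a piece of $V\setminus C$, and put $R=V\setminus(C\cup K)$. We first show that

$$J(K,R\mid C)\le |R|\,\varepsilon . \tag{5}$$

Start with $W_0=V\setminus C$. While $W_j\ne K$, the set $W_j$ is not linked, so some $M_i[W_j]$ is disconnected. Let $W_{j+1}$ be its component containing $K$. Then $(K,\,W_j\setminus W_{j+1}\mid V\setminus W_j)$ is a separation in $M_i$ and costs at most $\varepsilon$. There are at most $|R|$ such statements, and adding them by (4) gives (5). This settles steps 1 and 4.

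*Step 2.* We claim that $K$ is a piece of $V\setminus\{p\}$ and that $J(K,p\mid\emptyset)\le N\varepsilon$.

Suppose first that $q\in K$. Then $K\neq\{p\}$, so $K$ is such a piece. Let $U$ be the union of the components of $T_i-v$ that contain parents of $v$ other than $p$. The only neighbours of $U$ in $M_i$ are $p$ and $v$. Since $K$ is connected in $M_i$, contains $q$, and avoids $p$ and $v$, we have $K\subseteq U$. Every path of $T_i$ from $U$ to $p$ has the collider $v$. Hence $J(K,p\mid\emptyset)\le\varepsilon$.

Otherwise $q\notin K$, and $p\notin L$ by the choice of names. As $K$ and $L$ intersect, $K\ne\{p\}$ and $L\ne\{q\}$. The linked set $K\cup L$ thus avoids both $p$ and $q$, and maximality gives $K=L$. Since $(p,q\mid\emptyset)$ is a $d$-separation, (4) and (5) give

$$J(p,K\mid\emptyset)\le J(p,q\mid\emptyset)+J(p,K\mid q)\le N\varepsilon .$$

This proves the claim. Combining it with (5) for $C=\{p\}$ gives $J(K,V\setminus K\mid\emptyset)\le2N\varepsilon$. If $A\ne K$, one more application of (5) gives

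$$J(A,V\setminus A\mid\emptyset)\le J(A,K\mid\emptyset)+J(A,V\setminus AK\mid K)\le 3N\varepsilon .$$

*Step 5.* Let the parents be $p_1,\dots,p_m$, with territories $O_1=A,O_2,\dots,O_m$. These are disjoint, because step 2 has been passed. Start from the $d$-separation $(p_1,\,p_2\cdots p_m\mid\emptyset)$ and enlarge each $p_j$ to $O_j$ in turn.

Suppose the current statement is $(X,Y\mid\emptyset)$, where by symmetry $p_j\in Y$. All its other variables lie in $V\setminus O_j$, which is a piece of $V\setminus\{p_j\}$. The enlargement therefore increases the cost by at most

$$J(X,\,O_j\setminus\{p_j\}\mid Y)\le J(V\setminus O_j,\,O_j\setminus\{p_j\}\mid p_j)\le(|O_j|-1)\varepsilon .$$

The total is at most $N\varepsilon$. ∎

**Theorem 1.** If the algorithm answers "forced", then $(x,y\mid Z)$ follows from the $d$-separations of $T_1,\dots,T_k$ by the semi-graphoid axioms. Moreover, every distribution $P$ on $V$ satisfies

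$$I(x;y\mid Z)\le 3N^2\max_i D(P\|P_{T_i}). \tag{6}$$

**Proof:** Let $J$ be as in Lemma 2. Every split $(A,B\mid C)$ has $x\in A$, $C\subseteq Z$ and $\{x,y\}\cup Z\subseteq ABC$. If $y\in B$, it follows that $J(x,y\mid Z)\le J(A,B\mid C)$.

If $y\in A$, put $Z'=Z\setminus B$ and $Z''=Z\cap B$. By (4), the quantity $J(x,yZ''\mid Z')$ is at least each of $J(x,y\mid Z)$ and $J(x,y\mid Z')$. It is at most each of

$$J(x,y\mid Z')+J(x,Z''\mid yZ')\qquad\text{and}\qquad J(x,y\mid Z)+J(x,Z''\mid Z').$$

In both sums the second term is at most $J(A,B\mid C)$. Hence

$$\bigl|J(x,y\mid Z)-J(x,y\mid Z\setminus B)\bigr|\le J(A,B\mid C). \tag{7}$$

There are fewer than $N$ splits, so the original query costs at most $3N^2\varepsilon$. For the first assertion take $\varepsilon=0$ and the $0$–$1$ cost of the semi-graphoid closure. For (6) take $J=I$ and use (3). ∎

Call a distribution a *binary linear code* if each variable is a vector-valued linear function of one uniformly random vector over $\mathbb F_2$.

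**Theorem 2.** If the algorithm answers "not forced", there is a binary linear code, represented by every $T_i$, in which $I(x;y\mid Z)=1$.

**Proof:** We first work with the final $V$, $T_i$, $Z$ and $S$. Let $(b_s)_{s\in S}$ be uniformly random bits subject to $\sum_s b_s=0$. Give each variable $v$ the value

$$\Bigl(\ \sum_{s\in S\cap K}b_s\ :\ K\text{ a class of }v\Bigr). \tag{8}$$

Let $E$ be the space of functions $S\to\mathbb F_2$ modulo constants. We identify $f\in E$ with the linear form $\sum_s f(s)b_s$. The variable $v$ reveals the subspace $E_v$ of functions that are constant on each class of $v$. The entropy of a set of variables is the dimension of the sum of their subspaces. We establish two properties.

(i) *For every $v$, the pieces of $V\setminus\{v\}$ are mutually independent given $v$.*

For such a piece $K$, let $G_K\subseteq E$ be the image of the functions vanishing outside $K$. If $u\in K$, then $E_u$ is spanned by the indicators of those classes of $u$ that avoid $v$. By Lemma 1(a), each of these classes lies in $K$ or is a class of $v$. Thus $E_u\subseteq G_K+E_v$.

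Now take functions $g_K$, each vanishing outside its piece $K$, whose sum is constant on every class of $v$. Each $g_K$ is then constant on $S\cap K$, so it lies in $E_v$. The spaces $G_K$ are therefore linearly independent modulo $E_v$, which proves (i).

(ii) *The parents of any node in any $T_i$ are mutually independent.*

Their territories are disjoint, by step 2. For a parent $p$, each element of $E_p$ has a representative vanishing outside the territory of $p$. If one territory contains $S$, the other parents have $E_p=0$. Otherwise, by step 5, some point of $S$ lies outside all the territories. If a sum of such representatives, one for each parent, is constant, it is then zero. Since the supports are disjoint, each term is zero. This proves (ii).

Next, any distribution satisfying (i) and (ii) is represented by $T_i$. The tree $T_i$ is connected, by step 1, and the families of its non-root nodes partition its edges into stars. Order these families so that each after the first meets the union of the earlier ones. It does so in exactly one node $u$. All arrows into $u$ belong to a single star, so by (∗) the node $u$ separates the rest of the new family from the other earlier nodes in $M_i$. Each component of $M_i-u$ is a union of classes of $u$. Hence (i) gives

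$$H(V)=\sum_F H(F)-\sum_u (n_u-1)H(u),$$

where $F$ ranges over these families and $n_u$ counts those containing $u$. By (ii), the family of $v$ has entropy $H(v\mid\mathrm{pa}(v))+\sum_{p\in \mathrm{pa}(v)}H(p)$. Also, $n_u$ is the number of children of $u$, plus one if $u$ has a parent. Substitution shows that (1) vanishes.

By step 4, each $z\in Z$ reveals only $b_z$. Given these bits, $b_x$ is uniform, and either of $b_x,b_y$ determines all the bits. Since $x$ reveals $b_x$ and $y$ reveals $b_y$, we get $I(x;y\mid Z)=1$.

It remains to return to the original query. By Lemma 2 with $\varepsilon=0$, the splits of steps 4 and 5 hold in this code. By (7), restoring the conditioning variables dropped in step 6 leaves $I(x;y\mid Z)$ unchanged. Finally, restore the variables removed in step 3 as independent fair bits. The original poly-trees represent the resulting code. ∎

The *product* of several distributions on $V$ is formed by sampling them independently and giving each variable the tuple of its values. Entropies add under products, and hence so do mutual informations and the divergences (1).

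Say that a poly-tree is *forced* by $T_1,\dots,T_k$ if it represents every distribution that they all represent. This can be tested in polynomial time, since a DAG's factorization is equivalent to $N$ statements: each node is independent of its other predecessors in a fixed topological order, given its parents.

**Corollary.**
(a) A statement is forced if and only if it follows from the pooled $d$-separations by the semi-graphoid axioms.
(b) There is a single binary linear code whose independencies are exactly the forced statements.
(c) A nonempty set of poly-trees is the set of all poly-tree representations of some distribution if and only if it contains every poly-tree that it forces. The distribution can always be taken to be a binary linear code.

**Proof:** Theorems 1 and 2 give (a). For (b), take the product of the codes of Theorem 2 over all unforced queries. The poly-trees representing this product are exactly the forced ones, which gives sufficiency in (c). Necessity is immediate. ∎

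In particular, one can decide in polynomial time whether given poly-trees can all represent one distribution with no arrow removable from any of them. They can if and only if they force no poly-tree obtained from one of them by deleting an arrow.

**Theorem 3.** For $N=3n+3$, the factor $3N^2$ in (6) cannot be replaced by any number smaller than $n^2$.

**Proof:** Use variables $x,y,h$ and $z_t,m_t,p_t$ for $1\le t\le n$. Let $Z$ consist of all the $z_t$ and $m_t$, and put $R_t=\{x,y,z_1,\dots,z_{t-1}\}$. In each of the following poly-trees, every variable not mentioned is a leaf child of $h$.

- In $T_0$, the parents of $h$ are $x,y,m_1,\dots,m_n$.
- In $T_t$, the parents of $h$ are $p_t$ and $z_t$, and the members of $R_t$ are leaf children of $p_t$.
- In $T_{t,j}$, for $1\le j\le n$, we have $h\to p_t\to m_j$.

The poly-tree $T_t$ gives $(z_t,R_tp_t\mid\emptyset)$, and $T_{t,j}$ gives $(z_t,m_j\mid R_tp_tm_1\cdots m_{j-1})$. So $z_t$ is independent of $R_tm_1\cdots m_n$. Together with $T_0$, this makes the members of $\{x,y\}\cup Z$ mutually independent. Hence $(x,y\mid Z)$ is forced.

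Define $Q_{t,j}$ by placing uniform bits of even parity on $R_t\cup\{z_t,m_j\}$ and setting the other members of $Z$ to zero. Let $h$ record all the bits. Let $p_t$ record $R_t$, and let $p_s$ record $R_s\cup\{m_j\}$ for $s\ne t$. Then $I(x;y\mid Z)=1$.

Any proper subset of the parity bits is independent, so $T_0$ represents $Q_{t,j}$. So does every $T_s$, because $p_s$ and $z_s$ are independent: together they omit $z_t$ if $s<t$, they omit $m_j$ if $s=t$, and $z_s$ is constant if $s>t$. The divergence for $T_{s,l}$ is $H(m_l\mid p_s)$. This is $1$ if $(s,l)=(t,j)$ and $0$ otherwise.

In the product of all the $Q_{t,j}$, every divergence is therefore at most $1$, while $I(x;y\mid Z)=n^2$. ∎

### 3.4 The Positive Case

Strictly positive distributions also obey the *intersection* axiom: $(A,B\mid CD)$ and $(A,D\mid CB)$ imply $(A,BD\mid C)$. Adding it gives the *graphoid* axioms. One further rule accounts for it.

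> 2′. Before passing from step 2 to step 4, look for a set $K$ that is a piece of both $V\setminus\{p\}$ and $V\setminus\{q\}$, for some $p\ne q$. If there is one, form $A$ from $K$ as in step 2 and go to step 3.

**Theorem 4.** The following are equivalent:

(a) the algorithm with rule 2′ answers "forced";
(b) $(x,y\mid Z)$ follows from the pooled $d$-separations by the graphoid axioms;
(c) $(x,y\mid Z)$ holds in every strictly positive distribution represented by all the $T_i$.

**Proof:** Use the $0$–$1$ cost of the graphoid closure. For $K$ as in rule 2′, (5) gives $(K,q\mid p)$ and $(K,p\mid q)$. Intersection and (2) yield $(K,p\mid\emptyset)$. This is the claim needed for step 2 in Lemma 2, so the proof of Theorem 1 shows that (a) implies (b). Clearly (b) implies (c).

Suppose now that the answer is "not forced". We smooth the code (8), giving each variable as its range the vector space of its possible values, which is dual to $E_v$. A *check* is a tuple $w=(f_v)_{v\in V}$ with $f_v\in E_v$ and $\sum_v f_v=0$. Its *support* is $U=\{v:f_v\ne0\}$. Call the check *local* if, for every $v$, the set $U\setminus\{v\}$ lies in one class of $v$.

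We show that every check is a sum of local checks. Let $h(U)$ be the set of variables $u$ such that $U$ meets more than one class of $u$, and use induction on $|h(U)|$. If $w$ is not local, then for some $v$ its support meets pieces $K_1,\dots,K_r$ of $V\setminus\{v\}$, with $r\ge2$. By (i), each $g_j=\sum_{u\in K_j}f_u$ lies in $E_v$. Let $w_j$ agree with $w$ on $K_j$, equal $g_j$ at $v$, and vanish elsewhere. These are checks with sum $w$, and their supports satisfy $U_j\subseteq(U\cap K_j)\cup\{v\}$. Two observations show that $h(U_j)$ is a proper subset of $h(U)$.

- If $u\notin h(U)$, then $U$ lies in one class of $u$. That class is linked and meets two pieces of $V\setminus\{v\}$, so it contains $v$. Hence $u\notin h(U_j)$.
- If $u\in U\cap K_l$ with $l\ne j$, then $u\in h(U)$. Since rule 2′ does not apply, Lemma 1(a) puts $K_j$ in the class of $u$ containing $v$. Hence $u\notin h(U_j)$.

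This completes the induction. On the product of the ranges, define

$$Q_\beta(\xi)\ \propto\ \exp\Bigl(\beta\sum_{w\ \mathrm{local}}\chi_w(\xi)\Bigr),\qquad \chi_w(\xi)=(-1)^{\sum_v f_v(\xi_v)} .$$

This distribution is strictly positive. For any $v$, each term involves only $v$ and one piece of $V\setminus\{v\}$, so $Q_\beta$ satisfies (i). Its Fourier expansion contains only characters of checks. By (ii) for the code, no nonzero check is supported on the parents of a node. Those parents are thus jointly uniform under $Q_\beta$, which gives (ii). So every $T_i$ represents $Q_\beta$.

Since the local checks span all checks, $Q_\beta$ converges to the code as $\beta\to\infty$. Hence $I(x;y\mid Z)>0$ for large $\beta$. Restoring the discarded variables as in Theorem 2 shows that (c) fails. ∎

### 3.5 The Multiply Connected Case

A *loop* is a cycle of the skeleton. We use the following result of Li [2, Theorem 10]. Suppose we are given variables with finitely many values, two disjoint sets $C_1,C_2$ of them, a list of functional dependencies, and two distinct variables $e,f$. It is undecidable whether mutual independence within $C_1$, mutual independence within $C_2$, and the listed dependencies imply that $e$ is a function of $f$.

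The idea of imposing functional dependencies on sufficient statistics is also Li's. The construction below realizes it in networks that are nearly singly connected.

**Theorem 5.** It is undecidable whether $(x,y\mid Z)$ is forced by

(a) a poly-tree together with one DAG that becomes a poly-tree when a single node is deleted;
(b) a list of DAGs with at most one loop each.

**Proof:** Take an instance of Li's problem. We may assume that each dependency has at most two arguments, by repeatedly replacing two arguments with a new variable declared to be a function of them.

Introduce a node $z$ and, for each variable $a$, copies $a_1,\dots,a_m$, with $m$ large enough for what follows. The poly-tree $G_1$ consists of the paths $z-a_1-\cdots-a_m$. They are directed toward $z$ if $a\in C_1$, and away from $z$ otherwise. The network $G_2$ is built as follows, using each copy only once.

- For every $a$, include $z\to a_m\to a_1$ and $z\to a_2$.
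- For every $a\in C_2$, make a fresh copy of $a$ a parent of $z$.
- For every dependency, make fresh copies of its arguments children of $z$. Give a fresh copy of its result exactly these copies as parents.
- Make all remaining copies children of $z$.

Deleting $z$ from $G_2$ leaves a poly-tree. We claim that $(e_2,z\mid f_2)$ is forced exactly when Li's implication holds.

If the implication fails, take a counterexample, let all copies equal their originals, and let $z$ record all the variables. Both networks represent this distribution, and $I(e_2;z\mid f_2)=H(e\mid f)>0$.

Conversely, suppose the implication holds and both networks represent $P$. Write $\pi(u)$ for the random vector $P(z=\cdot\mid u)$. Reading indices cyclically, the networks give $(z,a_{j+1}\mid a_j)$ for every $j$. Hence $\pi(a_{j+1})=\mathbb E[\pi(a_j)\mid a_{j+1}]$. Conditional expectation strictly decreases the mean squared norm of any vector that it changes. All the $\pi(a_j)$ therefore equal one random vector $s_a$.

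This vector is a function of each of $a_2$ and $a_m$, which are independent given $z$. So it is a function of $z$. Also $a_j$ is independent of $z$ given $\pi(a_j)$, and thus

$$P(a_j\mid z)=P(a_j\mid s_a). \tag{9}$$

Consider a dependency with result $c$, and let $U$ be the set of its argument copies. Its result copy is independent of $z$ given $U$, and $s_c$ is a function of each of these two. So $s_c$ is a function of $U$. The members of $U$ are independent given $z$. By (9), the law of $U$ given $z$, and hence that of $s_c$, depends only on the vectors $s_a$ of the arguments. The latter law is a point mass, so $s_c$ is a function of those vectors.

The $s_a$ are mutually independent within $C_1$ by $G_1$, and within $C_2$ by $G_2$. They therefore satisfy all the premises, so $s_e$ is a function of $s_f$, and hence of $f_2$. Then $P(e_2\mid z,f_2)=P(e_2\mid z)=P(e_2\mid s_e)$ depends on $f_2$ alone. This proves (a).

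For (b), replace $G_2$ by the networks that retain at most one of its dependencies, with the other result copies made children of $z$ instead. Each has at most one loop. Every independence used above is displayed by one of them or by $G_1$, and the counterexample is represented by all of them. ∎

## 4. CONCLUSIONS

A tie among poly-trees carries information that no one of them displays, and all the independencies it forces can be read from the graphs in polynomial time. The semi-graphoid axioms derive every such independence, binary linear codes refute every other, and the same codes realize every possible set of tied poly-trees. The worst-case amplification of errors of fit is of order exactly $N^2$. With one loop per network, no algorithm exists.

The completeness results allow the counterexample to choose the number of values of each variable. When those numbers are prescribed, Theorem 1 still applies, but we have not determined whether further independencies are then forced.
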